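# The BFGS method with exact line searches can fail for a polynomial in three variables: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Mascarenhas' theorem that the BFGS method can fail for a non-convex function of three variables, even though each step goes to the unique global minimizer on the search line. We keep his iterates and replace his piecewise defined objective function by a polynomial of degree eight. The proof also covers the other methods in the Broyden class, as long as their matrices remain nonsingular.

## 1. Introduction

The convergence theory of the BFGS method relies on convexity, and a series of examples has shown that this reliance is real. Powell [8] made the method fail in two variables by letting the line searches choose suitable local minimizers, and Dai [1] did so under the Wolfe conditions. Mascarenhas [5] then proved that it can fail for a $C^\infty$ function of three variables when every line search returns the global minimizer.

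Later examples have further properties. Those in [6, 7] have bounded level sets and are convex along the search lines, and they rest on Whitney's extension theorem. Dai [2] constructed polynomials in four variables on which the method fails with unit steps, one of them convex along the search lines. Recently Diao [3] gave an example in two variables for any prescribed Wolfe constants, with unbounded iterates and line searches that stop at the first local minimizer.

Our purpose is to prove the theorem of [5] with less work. Most of the effort in that article goes into the objective function. It is glued together from eight cubics and a constant by cutoff functions, and the line searches are checked by numerical estimates in several cases and subcases. We use a single polynomial, and the check reduces to observing that one rational function of one variable is bounded above.

We write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The methods in the Broyden class iterate according to

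$$B_ks_k=-\alpha_kg_k, \tag{1}$$

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}+\phi_k\,(s_k^TB_ks_k)\,v_kv_k^T,\qquad v_k=\frac{y_k}{s_k^Ty_k}-\frac{B_ks_k}{s_k^TB_ks_k}, \tag{2}$$

and the BFGS method is the case $\phi_k=0$. We call the line search *exact* if $\alpha_k$ minimizes $f(x_k-\alpha B_k^{-1}g_k)$ over all real $\alpha$.

**Main Theorem.** *There are a non-convex polynomial $f:\mathbb R^3\to\mathbb R$ of degree eight, a point $x_0$ and a symmetric positive definite matrix $B_0$ for which the BFGS method with exact line searches generates an infinite bounded sequence $x_k$ such that, for all $k\ge0$:*

*(a) $B_k$ is positive definite, $\alpha_k=\sqrt2$, and $x_{k+1}$ is the only global minimizer of $f$ on the search line;*

*(b) the Armijo condition holds in the form*

$$f(x_{k+1})-f(x_k)=\frac{(\sqrt2-1)^2}{5}\,s_k^Tg_k;$$

*(c) $\|\nabla f(x_k)\|\ge1$.*

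*Any other choice of the $\phi_k$ yields the same iterates as long as the matrices $B_k$ remain nonsingular. They do remain nonsingular if all $\phi_k\ge0$.*

In the example the iterates lie on a vertical cylinder. Seen from above they run around a regular octagon, while their height changes sign and shrinks at each step. The objective function is the sum of a term that supplies the right gradients and a penalty for leaving the cylinder. Each search line meets the cylinder only at $x_k$ and $x_{k+1}$, and a large penalty makes the lower of the two values the global minimum on that line.

For the formal definitions we identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, so that the inner product of $(w,z)$ and $(w',z')$ is $\operatorname{Re}(\bar ww')+zz'$. Complex numbers only abbreviate pairs of real coordinates, and all matrices are real and $3\times3$. Let

$$\lambda=\frac1{\sqrt2},\qquad \omega=e^{i\pi/4},\qquad \mu=\lambda\omega=\frac{1+i}2,\qquad \zeta=(4+5\lambda)-(3+5\lambda)\,i .$$

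The intended iterates and gradients are

$$x_k=\big(\omega^k,\,(-\lambda)^k\big),\qquad g_k=\big(\zeta\mu^k,\,(-1)^k\big). \tag{3}$$

From now on $s_k$ and $y_k$ are the differences of these vectors. The Hessian approximations will have the form

$$M_k(\beta)=\beta\,C_k+\sqrt2\,C_{k+1}+\sqrt2\,C_{k+2},\qquad\text{where}\quad C_k=\frac{g_kg_k^T}{\delta_k},\quad \delta_k=5(1+\lambda)\lambda^k .$$

**Theorem 1.** *The vectors (3) satisfy*

$$s_k^Tg_k=-\delta_k,\qquad s_k^Tg_{k+1}=s_k^Tg_{k+2}=0. \tag{4}$$

*The matrix $M_k(\beta)$ is positive definite for $\beta>0$ and singular exactly when $\beta=0$. If $B_k=M_k(\beta)$ with $\beta\ne0$, then (1) holds with $\alpha_k=\beta$, and (2) gives $B_{k+1}=M_{k+1}(\sqrt2+\lambda\phi_k\beta)$.*

The objective function is

$$f(w,z)=K\big(|w|^4-1\big)^2+z\,q(w), \tag{5}$$

where $K$ is a constant and

$$q(w)=\Big(1+\frac{5\lambda}{2}\big(|w|^2-1\big)\Big)\operatorname{Re}(w^4)-\frac{3+5\lambda}{4}\operatorname{Im}(w^4). \tag{6}$$

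For $K>0$ it is a polynomial of degree eight in $\operatorname{Re}w$, $\operatorname{Im}w$ and $z$. It is not convex, since $f(0,0)=K>0=f(\pm1,0)$.

**Theorem 2.** *For every real $K$ and all $k\ge0$, we have $f(x_k)=\lambda^k$ and $\nabla f(x_k)=g_k$.*

**Theorem 3.** *There is $K_0\ge0$ such that, if $K>K_0$, then $f(x_k+ts_k)>f(x_{k+1})$ for all $k\ge0$ and all real $t\ne1$.*

The Main Theorem follows from these three statements. Fix $K>K_0$ and start from $x_0$ with $B_0=M_0(\sqrt2)$. Suppose that the method has reached $x_k$ with a nonsingular matrix $B_k=M_k(\beta_k)$. By Theorems 1 and 2 its search direction is $s_k/\beta_k$. By Theorem 3 the line search must return $x_{k+1}$, so $\alpha_k=\beta_k$. By Theorem 1 the next matrix is $M_{k+1}(\beta_{k+1})$, where

$$\beta_0=\sqrt2,\qquad \beta_{k+1}=\sqrt2+\lambda\phi_k\beta_k .$$

Thus $\beta_k=\sqrt2$ for the BFGS method, and $\beta_k\ge\sqrt2$ if all $\phi_k\geq0$. This proves (a) and the claims about the Broyden class. Item (b) holds because

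$$\frac{f(x_{k+1})-f(x_k)}{s_k^Tg_k}=\frac{1-\lambda}{5(1+\lambda)}=\frac{(\sqrt2-1)^2}{5}.$$

Finally, (3) gives $\|x_k\|\le\sqrt2$ and $\|g_k\|\ge1$. In particular, no limit point of the iterates is stationary.

Like the function in [5], our $f$ is unbounded below. This is easily changed if $C^\infty$ smoothness is enough. Add to $f$ the function that equals $\exp\big(\|x\|^2-1/(\|x\|^2-4)\big)$ for $\|x\|>2$ and $0$ elsewhere. It is smooth, nonnegative and zero near the iterates, so Theorems 2 and 3 hold for the sum. It also outgrows every polynomial, so the sum has bounded level sets.

Much of the example is borrowed. Up to a rotation and scaling of the horizontal plane, the vectors (3) and the matrices $M_k(\sqrt2)$ are those of [5], and so is the cancellation behind Theorem 1. The idea of realizing such an orbit by a polynomial is due to Dai [2]. The common behavior of the Broyden class is an instance of Dixon's theorem [4], although we verify it directly. Our contribution is the function (5) and the penalty argument for Theorem 3. We do not compute $K_0$, and we do not claim the unit steps or the convexity along search lines found in [2, 7].

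Theorems 1 and 2 are proved in Section 2, and Theorem 3 in Section 3. The proofs use no result from the articles cited above.

## 2. Algebra

*Proof of Theorem 1.* By (3),

$$s_k=-\big((1-\omega)\,\omega^k,\ (1+\lambda)(-\lambda)^k\big).$$

Since $1-\bar\omega=(1-\lambda)+\lambda i$ and $\lambda^2=1/2$, multiplying out gives $(1-\bar\omega)\zeta=(1+\lambda)(4+2i)$. Hence

$$s_k^Tg_{k+j}=-(1+\lambda)\lambda^k\Big[\operatorname{Re}\big((4+2i)\mu^j\big)+(-1)^j\Big].$$

For $j=0,1,2$ the number $(4+2i)\mu^j$ equals $4+2i$, $1+3i$ and $-1+2i$. The bracket is therefore $5$, $0$ and $0$, which proves (4).

By (4), the matrix $(s_{k+l}^Tg_{k+j})_{0\le l,j\le2}$ is triangular with nonzero diagonal. So $g_k,g_{k+1},g_{k+2}$ form a basis, and $M_k(\beta)$ is congruent to $\operatorname{diag}(\beta/\delta_k,\sqrt2/\delta_{k+1},\sqrt2/\delta_{k+2})$. The claims about definiteness and singularity follow.

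Now let $B_k=M_k(\beta)$ with $\beta\ne0$. Equation (4) gives

$$B_ks_k=-\beta g_k,\qquad s_k^TB_ks_k=\beta\delta_k,\qquad s_k^Ty_k=\delta_k,\qquad v_k=g_{k+1}/\delta_k ,$$

and the first of these identities is (1). Both $\mu$ and $-1$ are roots of $2t^3=t-1$, so $y_k=2g_{k+3}$. Using also $\delta_{k+j}=\lambda^j\delta_k$ and $4\lambda^3=\sqrt2$, we find that (2) reads

$$B_{k+1}=M_k(\beta)-\beta\,C_k+\sqrt2\,C_{k+3}+\lambda\phi_k\beta\,C_{k+1}=M_{k+1}\big(\sqrt2+\lambda\phi_k\beta\big). \qquad\square$$

*Proof of Theorem 2.* Put $w=1+\xi+i\eta$ with $\xi$ and $\eta$ real. To first order in $(\xi,\eta)$ we have $w^4=1+4\xi+4i\eta$ and $|w|^2-1=2\xi$, so that

$$q(w)=1+(4+5\lambda)\,\xi-(3+5\lambda)\,\eta+O(\xi^2+\eta^2).$$

Thus $q(1)=1$ and $\nabla q(1)=\zeta$. Since $\omega^4=-1$, we also have

$$q(\omega w)=-q(w). \tag{7}$$

It follows that $q(\omega^k)=(-1)^k$ and $\nabla q(\omega^k)=(-\omega)^k\zeta$. The first term in (5) vanishes on the cylinder $|w|=1$, together with its gradient. Therefore

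$$f(x_k)=(-\lambda)^kq(\omega^k)=\lambda^k,\qquad \nabla f(x_k)=\big((-\lambda)^k\nabla q(\omega^k),\,q(\omega^k)\big)=g_k. \qquad\square$$

## 3. Estimates

*Proof of Theorem 3.* Write $x_0+ts_0=(w(t),z(t))$, so that $w(t)=1+t(\omega-1)$ and $z(t)=1-(1+\lambda)t$. Then $x_k+ts_k=\big(\omega^kw(t),(-\lambda)^kz(t)\big)$, and (7) gives

$$f(x_k+ts_k)=K\,p(t)+\lambda^kh(t), \tag{8}$$

where the polynomials

$$p(t)=\big(|w(t)|^4-1\big)^2,\qquad h(t)=z(t)\,q(w(t))$$

depend on neither $k$ nor $K$. Since $|w(t)|^2-1=|\omega-1|^2\,t(t-1)$, we have

$$p(t)=|\omega-1|^4\,t^2(t-1)^2\big(|w(t)|^2+1\big)^2 .$$

So $p$ has degree eight and is positive except for double zeros at $0$ and $1$. The degree of $h$ is at most seven. Theorem 2 with $K=0$, together with (4), shows that

$$h(0)=1,\qquad h(1)=\lambda,\qquad h'(1)=s_0^Tg_1=0.$$

Consider the continuous function

$$r(t)=\frac{\lambda-h(t)}{p(t)},\qquad t\in\mathbb R\setminus\{0,1\}.$$

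It tends to $0$ as $|t|\to\infty$, because $\deg h<\deg p$. It has a finite limit at $t=1$, where the numerator vanishes at least to second order. It tends to $-\infty$ as $t\to0$, because $\lambda-h(0)<0$. Hence $K_0=\sup r$ is finite and nonnegative.

Let $K>K_0$. For $t\notin\{0,1\}$, equation (8) yields

$$f(x_k+ts_k)-f(x_{k+1})=p(t)\big(K-\lambda^kr(t)\big)\ge p(t)\,(K-K_0)>0 .$$

For $t=0$ the difference is $\lambda^k-\lambda^{k+1}>0$. $\square$
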